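# Derandomising Truthful Cake Cutting for Rational Piecewise Uniform Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents with piecewise uniform preferences whose endpoints are rational, and mechanisms that may discard cake. We show that every mechanism that is truthful in expectation can be replaced by a deterministic truthful one that gives every agent, in every situation, at least a fifth of their expected utility. No fraction above $3/4$ can be guaranteed.

We use this to determine how far the egalitarian efficiency of the mechanism of Chen, Lai, Parkes and Procaccia, and so of the well behaved equilibria of Ianovski's Length Game, can be improved. In the worst case that mechanism misses the egalitarian optimum by a factor of $n^2/(2n-1)$. We construct a deterministic truthful mechanism for which the factor is $O(n^{1/3})$, and prove that no truthful mechanism, even a randomised one, achieves $o(n^{1/3})$.

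# 1 Introduction

## 1.1 To Cut a Cake Without a Coin

A host with a coin can promise a guest half of every crumb. The promise is worth the same whatever the guest likes, so there is nothing to gain by lying. A host with only a knife must hand over some particular half. A guest who likes exactly that half then gets everything they want, possibly at another guest's expense. One might therefore expect deterministic truthful mechanisms to be far weaker than randomised ones.

For piecewise uniform preferences the standard deterministic mechanism is that of [CLPP13]. Ianovski [Ian12] identifies its outcomes with the well behaved equilibria of Length Game, and argues that no mechanism dominates it in utilitarian efficiency. On egalitarian efficiency, that work observes that strategic agents put the exact optimum out of reach. We ask how close one can get, and whether a coin is needed to get there.

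## 1.2 Outline of this Work

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 contains the lower bounds on egalitarian efficiency. In Section 5 we remove the coin from an arbitrary truthful mechanism, and in Section 6 we apply this to match the lower bound for truthful mechanisms. We conclude in Section 7. Appendix A tabulates the mechanisms.

### 1.2.1 Our Contribution

Our results concern piecewise uniform preferences with rational endpoints, as in [Ian12], with disposal of cake allowed.

The main result is Theorem 1. Every truthful randomised mechanism has a deterministic truthful counterpart that preserves a fifth of the expected utility of each agent in each situation. The fraction does not depend on the mechanism, the number of agents or the number of intervals they report.

Theorem 2 shows that the best factor by which a deterministic truthful mechanism can approximate the egalitarian optimum is $\Theta(n^{1/3})$. The mechanism of [CLPP13] can thus be improved by a factor of order $n^{2/3}$, and no further. To our knowledge no sublinear factor was known for deterministic mechanisms.

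The new mechanisms discard valued cake. We do not claim that they are envy free or that they run in polynomial time.

# 2 A Framework for Cake Cutting

## 2.1 The Cake Cutting Situation

The cake is $[0,1)$ and there are $n\ge2$ agents. A *region* is a finite union of intervals, which we take to be half open, and $|X|$ is the length of $X$. A *preference* is a region of positive length with rational endpoints. A *situation* is a tuple $P=(P_1,\dots,P_n)$ of preferences. We write $(T,P_{-i})$ for $P$ with $P_i$ replaced by $T$.

An *allocation* gives the agents disjoint regions $A_1,\dots,A_n$, which need not cover the cake. A *fractional allocation* consists of measurable functions $a_1,\dots,a_n\ge0$ with $\sum_i a_i\le1$ pointwise. Utilities are

$$u_i(A_i)=\frac{|A_i\cap P_i|}{|P_i|},\qquad u_i(a_i)=\frac1{|P_i|}\int_{P_i}a_i .$$

The *egalitarian efficiency* of an allocation is its smallest utility, and $\mathrm{OPT}(P)$ is the largest possible value of this. Fractional allocations have the same optimum: average them over the intervals between consecutive endpoints of $P$, and cut each interval in the resulting proportions. Note that $1/n\le\mathrm{OPT}(P)\le1$.

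## 2.2 Mechanisms

A *deterministic mechanism* maps situations to allocations. A *fractional mechanism* maps each situation $P$ to a fractional allocation $a(P)$. It is *truthful* if for all $P$, $i$ and preferences $T$,

$$\int_{P_i}a_i(P)\ \ge\ \int_{P_i}a_i(T,P_{-i}).\tag{1}$$

Deterministic mechanisms are the case where the functions are indicators of regions. A randomised mechanism yields a fractional one by letting $a_i(P)(x)$ be the probability that $i$ receives $x$. Then $u_i(a_i(P))$ is the expected utility of $i$, and (1) is truthfulness in expectation. Whatever we prove about all truthful fractional mechanisms therefore holds for randomised ones.

**Definition 1.** The *egalitarian ratio* of a mechanism is the supremum over $P$ of $\mathrm{OPT}(P)/\min_i u_i(a_i(P))$.

# 3 Literature Review

## 3.1 Truthful Mechanisms

Randomised truthful and proportional mechanisms appear in [CLPP13] and [MT10]. For piecewise constant preferences no deterministic truthful mechanism is proportional [BST23]. For piecewise uniform preferences the mechanism of [CLPP13] is deterministic, truthful, envy free and Pareto efficient. It also maximises the product of the utilities [AY14]. Maya and Nisan [MN12] show that for two agents it has the best worst case utilitarian efficiency among truthful mechanisms, randomised or not.

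We need only the following description of its outcome.

**Proposition 1** ([CLPP13]; [Ian12, Sections 5.2–5.3]). *The mechanism of [CLPP13] allocates all valued cake, with $A_i\subseteq P_i$ for all $i$. If $|A_j\cap P_i|>0$ then $|A_j|\le|A_i|$. Every well behaved equilibrium of Length Game gives the same utilities as this allocation.*

The closest precedent for Theorem 1 is in another field. Aggarwal et al. [AFG+05] derandomise digital goods auctions while approximately preserving profit, by way of a hat guessing puzzle. Our construction also starts from an observation familiar from such puzzles: if everyone wears a number, then all but at most one see a number at least as large as their own. Our choice of maximal cells in Section 5.2 is the stopping rule of Calderón and Zygmund [CZ52].

## 3.2 Egalitarian Efficiency

Aumann and Dombb [AD10] study egalitarian efficiency when portions are single slices. Aziz et al. [ACF+15] study truthful mechanisms for divisible items with additive utilities. They prove that the egalitarian ratio is $\Omega(n^{1/5})$, note that $n$ is attainable, and conjecture that the linear bound is the truth. Our Proposition 4 refines their construction.

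In Section 6 we use the Partial Allocation mechanism of Cole, Gkatzelis and Goel [CGG13], which was adapted to matching constraints in [ACGH20]. The payment rule and its analysis in Lemma 4 are from [CGG13]. Our contribution there is the set of outcomes on which it is run.

# 4 Efficiency of Allocations

## 4.1 Length Game

We begin with the benchmark.

**Proposition 2.** *The egalitarian ratio of the mechanism of [CLPP13] is exactly $n^2/(2n-1)$.*

*Proof.* Fix an agent $i$, and let $c=|A_i|$ and $u=c/|P_i|$. Let $\mathfrak A$ be the set of agents whose portions have length at most $c$. Let $C\le(n-1)c$ be the total length held by its members other than $i$.

By Proposition 1, all cake valued by a member of $\mathfrak A$ is held by a member of $\mathfrak A$, so this cake has length $c+C$. In particular $|P_i|\le nc$, that is, $u\ge1/n$. Since $|P_j|\ge|A_j|$ for all $j$,

$$\mathrm{OPT}(P)\le\frac{c+C}{\sum_{j\in\mathfrak A}|P_j|}\le\frac{c+C}{|P_i|+C}\le\frac{nc}{|P_i|+(n-1)c}=\frac{nu}{1+(n-1)u}.$$

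With $u\ge1/n$ this gives $\mathrm{OPT}(P)/u\le n^2/(2n-1)$.

For tightness, let agent 1 value the whole cake and the others value disjoint intervals of length $1/n$. Agent 1 receives the length $1/n$ that nobody else values, and by Proposition 1 nothing more. Yet if each other agent is given a fraction $n/(2n-1)$ of their interval, agent 1 is left with $n/(2n-1)$. ∎

Could another game do better? It cannot if every pure Nash equilibrium counts, including those that are not well behaved. The argument is an instance of Maskin monotonicity [Mas99].

**Proposition 3.** *Take a game with arbitrary strategy sets whose outcomes are allocations. Suppose it has a pure equilibrium when all agents value the whole cake. Then for every $\varepsilon>0$ there is a situation with a pure equilibrium of egalitarian efficiency at most $(1+\varepsilon)\mathrm{OPT}/n$.*

*Proof.* Let $A$ be the outcome of the given equilibrium. If some portion is empty we are done. Otherwise choose $i$ with $|A_i|\le1/n$. Replace the preference of each $j\ne i$ by a rational interval inside $A_j$, with total length at most $\varepsilon$.

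These agents now have utility 1 and the preference of $i$ is unchanged, so the same strategies are still in equilibrium. Giving each $j\neq i$ a fraction $1/(1+\varepsilon)$ of their interval, and the rest to $i$, shows that $\mathrm{OPT}\ge1/(1+\varepsilon)$. ∎

From now on we judge a truthful mechanism, as usual, by its outcome under truthful reports.

## 4.2 Non-Existence of Mechanisms

**Proposition 4.** *Every truthful fractional mechanism has egalitarian ratio at least $\lfloor n^{1/3}\rfloor/3$.*

*Proof.* Let $m=\lfloor n^{1/3}\rfloor$. Form $m^2$ groups of $m$ agents, and write $(g,j)$ for member $j$ of group $g$. For a small rational $w$, choose disjoint rational intervals:

- one interval $W$ of length $m^2w$;
- an interval $X_g$ of length $mw$ for each group;
- an interval $Y_{gj}$ of length $w$ for each agent $(g,j)$.

Any remaining agents value private intervals disjoint from these. Call $(g,j)$ *local* if they value $X_g\cup Y_{gj}$, and *global* if they value $W\cup X_g$.

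For $c\in\{1,\dots,m\}^{m^2}$, let $P^c$ be the situation in which each $(g,c_g)$ is global and the other group members are local. Giving $X_g$ to the global agent of group $g$, and $Y_{gj}$ to each local agent, shows that $\mathrm{OPT}(P^c)\ge1/(m+1)$.

Choose $c$ uniformly at random. The $m^2$ global agents share $W$, so for some group $g$,

$$\mathbb E\int_W a_{(g,c_g)}(P^c)\le w.$$

Let $\tilde P^c$ be $P^c$ with $(g,c_g)$ made local. In $\tilde P^c$ that agent could pretend to be global, so (1) gives

$$\int_{X_g}a_{(g,c_g)}(P^c)\le\int_{X_g}a_{(g,c_g)}(\tilde P^c)+w.$$

The situation $\tilde P^c$ does not depend on $c_g$. Averaging over $c_g$, the integral on the right is therefore at most $|X_g|/m=w$.

In expectation, then, the global agent of group $g$ receives at most $3w$ of the length $m(m+1)w$ that they value. For some $c$ their utility is at most $3/(m(m+1))\le(3/m)\,\mathrm{OPT}(P^c)$. ∎

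# 5 Deterministic Cake Cutting

## 5.1 The Value of a Coin

Removing the coin must cost something.

**Proposition 5.** *For every $n\geq 2$ there is a truthful randomised mechanism with the following property. If a deterministic truthful mechanism always gives every agent at least $\gamma$ times their expected utility under it, then $\gamma\le3/4$.*

*Proof.* With probability $2/3$ give agent 1 their report and agent 2 the rest. Otherwise give agent 2 everything. This is truthful.

Suppose $\gamma>0$. When all agents value the whole cake, the deterministic mechanism gives agent 1 a portion of length at least $2\gamma/3$, so $\gamma\le3/2$. For any rational $x$ with $0<x<2\gamma/3$, this portion contains a preference $T$ of length $x$.

If agent 1 values $T$ instead, truthfulness gives them all of $T$. This leaves at most $1-x$ for agent 2, whose expected utility under the lottery is $1-2x/3$. So $\gamma(1-2x/3)\le1-x$. Letting $x\to2\gamma/3$ gives $(4\gamma-3)(\gamma-3)\ge0$, whence $\gamma\le3/4$. ∎

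We now show that the cost is bounded. The plan is to give each agent a quota in every cell of a grid that is fine enough to describe the other agents' reports. At most one agent has a report too fine for their own grid. That agent may want only a small part of a cell and be entitled to all of that part, so the others must be moved out of the way. The difficulty is to move them without giving them a reason to lie.

## 5.2 Cells and Evacuation

For $h\ge1$, the *cells of level $h$* are the intervals $[(k-1)/h!,\,k/h!)$ for $1\le k\le h!$. Any two cells are nested or disjoint. The *level* $\operatorname{lev}(T)$ of a preference $T$ is the least $h$ such that $T$ is a union of cells of level $h$. Only finitely many preferences have any given level. The level of an agent is the level of their report.

Fix a preference $S$. A cell $Q$ is *thin* if $|S\cap Q|<|Q|/2$. Let $Z_h(S)$ be the set of points of $S$ that lie in some thin cell of level at least $h$. Then

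$$Z_1(S)\supseteq Z_2(S)\supseteq\cdots.\tag{2}$$

Among the thin cells of level at least $h$, let $\mathcal Q_h(S)$ be those that are maximal under inclusion. They are disjoint, and $Z_h(S)$ is the part of $S$ that they cover.

Their levels are at most $\max\{h,\operatorname{lev}(S)\}$. Indeed, the parent of a thin cell of higher level is either inside $S$ or disjoint from it. It cannot be inside $S$, so it is thin as well.

**Definition 2.** Let $f\geq 0$ be bounded and measurable. Its *evacuation* $G_h^Sf$ agrees with $f$ outside the cells of $\mathcal Q_h(S)$. On each $Q\in\mathcal Q_h(S)$,

$$G_h^Sf=\begin{cases}0&\text{on }Q\cap S,\\[2pt] f+\dfrac1{|Q\setminus S|}\displaystyle\int_{Q\cap S}f&\text{on }Q\setminus S.\end{cases}$$

**Example 1.** If $S=[0,1/6)$ then the whole cake is thin. Applying $G_1^S$ to the constant function 1 gives 0 on $S$ and $6/5$ elsewhere.

**Lemma 1.** *Evacuation is additive in $f$, and:*

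- (a) *$\int_TG_h^Sf=\int_Tf$ for every preference $T$ of level at most $h$;*
- (b) *$G_h^Sf=0$ on $Z_k(S)$ for every $k\ge h$;*
- (c) *if $f\le1$, then $G_h^Sf\le2$ everywhere and $G_h^Sf\le1$ on $S$;*
- (d) *$G_h^Sf=f$ if $h\ge\operatorname{lev}(S)$.*

*Proof.* Additivity is clear. Mass moves only within cells of level at least $h$, each of which is inside $T$ or disjoint from it. This gives (a). Part (b) follows from the definition and (2). For (c), values on $S$ never increase, and the amount added on $Q\setminus S$ is at most $|Q\cap S|/|Q\setminus S|<1$. For (d), thin cells of level at least $\operatorname{lev}(S)$ are disjoint from $S$, so nothing moves. ∎

Property (b) is the reason for treating all levels from $h$ upwards at once. A share evacuated at one level stays out of the way at every later level, so it never has to be evacuated twice.

## 5.3 Offers

Fix a truthful fractional mechanism $a$ and a situation $P$. The *rival* of agent $j$ is the agent of highest level other than $j$, with ties broken by index. Let $S_j$ be the rival's report. Let $s_j$ be the highest level among the agents other than $j$ and the rival, with $s_j=1$ if there are none.

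**Definition 3.** An *offer* to $j$ is a pair $(T,h)$, where $T$ is a preference and $h\ge\max\{s_j,\operatorname{lev}(T)\}$. Its *quota* and *resolution* are

$$q=\tfrac15\,G_h^{S_j}\,a_j(T,P_{-j}),\qquad r=\max\{h,\operatorname{lev}(S_j)\}.$$

A region $B$ *fits* the offer if $|B\cap Q|\le\int_Qq$ for every cell $Q$ of level $r$.

Nothing in this definition depends on the report of $j$. By Lemma 1(c), every quota satisfies

$$q\le\tfrac25\ \text{ everywhere},\qquad q\le\tfrac15\ \text{ on }S_j.\tag{3}$$

The *worth* of an offer is the largest value of $|B\cap P_j|$ over regions that fit it, namely

$$\sum_{Q\text{ of level }r}\min\Big\{|P_j\cap Q|,\ \int_Qq\Big\}.\tag{4}$$

Let $h_j=\max\{s_j,\operatorname{lev}(P_j)\}$, the highest level among all agents except the rival of $j$. We call $(P_j,h_j)$ the *plain* offer.

**Lemma 2.** *The plain offer is worth $\frac15\int_{P_j}a_j(P)$, and no offer $(T,h)$ with $h\ge h_j$ is worth more.*

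*Proof.* If $h\ge h_j$ then $P_j$ is a union of cells of level $h$, and so of level $r$. Since $q\le1$, the sum (4) equals $\int_{P_j}q$. By Lemma 1(a) this is $\frac15\int_{P_j}a_j(T,P_{-j})$, which by (1) is largest at $T=P_j$. ∎

Only finitely many offers have $h<h_j$, so an offer of greatest worth exists.

**Mechanism 1 (Evacuation).** Let $L$ be the highest level of any agent.

1. For each $j$ select an offer of greatest worth. Take the plain offer if it is one of these, and otherwise the first in a fixed enumeration. Let $q_j$ and $r_j$ be its quota and resolution.
2. Define $b_j$ to be 0 outside $P_j$. For each cell $Q$ of level $r_j$ that meets $P_j$, put
$$b_j=\min\Big\{1,\ \frac{\int_Qq_j}{|P_j\cap Q|}\Big\}\quad\text{on }P_j\cap Q.$$
3. Cut each cell of level $L$ from left to right, giving each agent $j$ in turn the fraction $b_j$ of it. Discard what is left.

By Lemma 2 the selected offer has $h\le h_j\le L$. Hence $r_j\le L$, and $b_j$ is constant on cells of level $L$. It remains to see that there is enough cake for step 3.

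**Lemma 3.** *$\sum_jb_j\le1$ everywhere.*

*Proof.* Call an agent *plain* if their plain offer is selected, and *exceptional* otherwise. We begin with two observations.

First, an exceptional agent $j$ has an offer with $s_j\le h<h_j$. Thus $s_j<\operatorname{lev}(P_j)$: apart from the rival, every other agent has a strictly lower level than $j$. There are therefore at most two exceptional agents.

Second, if $\operatorname{lev}(S_j)=L$ then $r_j=L$. On each cell of level $L$, the value of $b_j$ is then at most the average of $q_j$ over that cell.

*Case one: at least two agents have level $L$.* Then $\operatorname{lev}(S_j)=h_j=L$ for every $j$. By Lemma 1(d) a plain agent has $q_j=a_j(P)/5$, so the plain quotas sum to at most $1/5$. By (3) the exceptional quotas sum to at most $4/5$. The second observation gives the result.

*Case two: only agent $i$ has level $L$.* Let $H<L$ be the highest level of the other agents, and put $Z=Z_H(P_i)$. Both $P_i$ and $Z$ are unions of cells of level $L$. Every $j\ne i$ has $S_j=P_i$ and $h_j=H$.

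The quotas of the plain agents other than $i$ sum to $\frac15G_H^{P_i}f$, where $f\le1$ is the sum of their functions $a_j(P)$. By Lemma 1 this is

$$0\ \text{ on }Z,\qquad\text{at most }\tfrac15\ \text{ on }P_i,\qquad\text{at most }\tfrac25\ \text{ everywhere}.\tag{5}$$

By the second observation, the sum of their functions $b_j$ also satisfies (5).

By the first observation, the only agent other than $i$ who can be exceptional is the rival of $i$. In that event the rival's offer has $h<H$, so by Lemma 1(b) and (3) its quota satisfies (5). Hence so does the rival's function $b_j$, which also vanishes outside their report $S_i$.

Now consider $i$. We have $r_i\ge\operatorname{lev}(S_i)=H$. Let $x\in P_i\setminus Z$, and let $Q$ be the cell of level $r_i$ that contains $x$. This cell is not thin, or else $x$ would be in $Z$. So $b_i(x)$ is at most twice the average of $q_i$ over $Q$, and (3) gives $b_i(x)\le4/5$. If moreover $x\in S_i$, then $Q\subseteq S_i$, and (3) gives $b_i(x)\le2/5$.

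We collect the upper bounds in a table.

| Position of $x$ | Agent $i$ | Other plain agents | Exceptional rival of $i$ | Total |
|---|---|---|---|---|
| outside $P_i$ | $0$ | $2/5$ | $2/5$ | $4/5$ |
| in $Z$ | $1$ | $0$ | $0$ | $1$ |
| in $P_i\setminus Z$, inside $S_i$ | $2/5$ | $1/5$ | $1/5$ | $4/5$ |
| in $P_i\setminus Z$, outside $S_i$ | $4/5$ | $1/5$ | $0$ | $1$ |

No total exceeds 1. ∎

**Theorem 1.** *For piecewise uniform preferences with rational endpoints, and any truthful fractional mechanism $a$, Evacuation is a deterministic truthful mechanism. In every situation $P$ it gives every agent $j$ a utility of at least $\frac15u_j(a_j(P))$.*

*Proof.* By Lemma 3 the mechanism produces an allocation $A$. By construction $A_j\subseteq P_j$, and for every cell $Q$ of level $r_j$,

$$|A_j\cap Q|=\min\Big\{|P_j\cap Q|,\int_Qq_j\Big\}.$$

So $A_j$ fits the selected offer and attains its worth. The bound on utility follows from Lemma 2.

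For truthfulness, fix $P_{-j}$. This fixes the offers to $j$ and the regions that fit them. Whatever $j$ reports, they receive one of these regions. If they report $P_j$, they receive one whose intersection with $P_j$ is as long as possible. ∎

**Corollary 1.** *Measure efficiency by any non-decreasing function of the expected utilities that is homogeneous of degree one. In our model, every worst case approximation factor achieved by a truthful randomised mechanism is achieved to within a factor of 5 by a deterministic truthful one.*

*Proof.* Apply Theorem 1, then monotonicity and homogeneity. ∎

# 6 An Egalitarian Mechanism

By Theorem 1 it suffices to find a truthful fractional mechanism that matches Proposition 4. We first suppose that we know an integer $k$ with $\mathrm{OPT}\ge1/k$, and then remove this assumption.

## 6.1 Three Layers

Imagine three copies of the cake, which we call layers. Put

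$$d_1=k\,n^{-1/3},\qquad d_2=n^{-1/3},\qquad d_3=n^{-1/3}/k .$$

A *bundle* is a triple $y=(y^1,y^2,y^3)$ of non-negative step functions with

$$\sum_{t=1}^3\frac{\max y^t}{d_t}\le1.\tag{6}$$

Its utility is $u_i(y)=u_i(y^1+y^2+y^3)$. A *plan* gives each agent $i$ a bundle $y_i$, subject to the supply constraints $\sum_iy_i^t\le1$ for each $t$.

The set of plans is convex and does not depend on the reports. Averaging over the intervals between consecutive reported endpoints takes plans to plans and preserves the reported utilities. The maxima below are therefore attained by plans constant on those intervals. They are positive, since we can give every agent a small constant function.

**Mechanism 2 (Three Layers, with parameter $k$).** Choose by a fixed rule a plan $y$, constant on those intervals, that maximises $\prod_ju_j(y_j)$. Let $U_j=u_j(y_j)$, and let $M_i$ be the maximum of $\prod_{j\ne i}u_j(z_j)$ over all plans $z$. Give agent $i$

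$$a_i^k(P)=\frac{\phi_i}3\,(y_i^1+y_i^2+y_i^3),\qquad\text{where }\ \phi_i=\frac{\prod_{j\ne i}U_j}{M_i}.$$

**Lemma 4** (after [CGG13]). *Three Layers is a truthful fractional mechanism, and $1/e\le\phi_i\le1$.*

*Proof.* Clearly $\phi_i\le1$, so $\sum_ia_i^k\le1$. If a report of $i$ leads to the plan $z$, the true utility of $i$ is $\prod_ju_j(z_j)/(3M_i)$. The number $M_i$ does not depend on that report, and the truth maximises the product. This proves truthfulness.

Differentiating $\sum_j\log u_j$ along the segment from $y$ to any plan $z$ gives

$$\sum_j\frac{u_j(z_j)}{U_j}\le n.\tag{7}$$

By the inequality of arithmetic and geometric means, $\prod_{j\ne i}u_j(z_j)/U_j\le(n/(n-1))^{n-1}<e$. Hence $\phi_i\ge1/e$. ∎

The purpose of the layers is that each is cheaper than the one before. By the third, every agent can afford a thin share of the whole cake.

**Lemma 5.** *If $\mathrm{OPT}(P)\ge1/k$ then $U_i\ge n^{-1/3}/(2k)$ for all $i$.*

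*Proof.* We work with functions constant on the intervals between reported endpoints, so that the bundles form a polytope. By (7), $y$ maximises the linear function $\sum_ju_j(z_j)/U_j$ over plans.

Linear programming duality gives a non-negative price for each interval in each layer, with the two properties below. We write $p^t(f)$ for the sum over intervals of the price in layer $t$ times the value of $f$.

1. Each $y_i$ maximises the *surplus* $u_i(z)/U_i-\sum_tp^t(z^t)$ over all bundles $z$.
2. A price is positive only where supply is exhausted. Thus the total price $\Pi_t=p^t(\mathbf 1)$ of layer $t$ equals $\sum_ip^t(y_i^t)$.

The surplus of $y_i$ is $1-\sum_tp^t(y_i^t)$. It is at most 1, and it is non-negative because the zero bundle is available. Summing over $i$ gives $\Pi_1\le n$.

Let $o$ be a fractional allocation, constant on the same intervals, with $u_i(o_i)\ge1/k$ for all $i$. Fix $i$ and $t\in\{2,3\}$, and let $\theta=\max y_i^t/d_t\le1$. Modify $y_i$ by deleting its part in layer $t$ and adding $\theta d_{t-1}o_i$ to layer $t-1$. As $o_i\le1$, the result still satisfies (6).

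The utility removed is at most $\theta d_t$, and the utility added is at least $\theta d_{t-1}/k=\theta d_t$. By property 1 the new bundle cannot be cheaper, so

$$p^t(y_i^t)\le\theta d_{t-1}\,p^{t-1}(o_i)\le d_{t-1}\,p^{t-1}(o_i).$$

Summing over $i$ and using $\sum_io_i\le1$ gives $\Pi_t\le d_{t-1}\Pi_{t-1}$. Therefore

$$d_3\Pi_3\le d_1d_2d_3\,n=1 .$$

Finally, the bundle $(0,0,d_3\mathbf 1)$ has surplus $d_3/U_i-d_3\Pi_3$, which by property 1 is at most 1. Hence $d_3/U_i\le2$. ∎

## 6.2 Estimating the Optimum

We cannot simply compute $k$ from the reports, as an agent might then lie to influence it. Fortunately the other agents' reports almost determine it.

**Mechanism 3.** Let $D_i=1/\mathrm{OPT}(P_{-i})$, where the optimum is taken over the $n-1$ other agents. Let $k_i=\lceil D_i\rceil+1$. Give agent $i$ the function $\frac12a_i^{k_i}(P)$, where Three Layers is run on all $n$ agents.

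**Proposition 6.** *Mechanism 3 is a truthful fractional mechanism with egalitarian ratio at most $36e\,n^{1/3}$.*

*Proof.* Truthfulness follows from Lemma 4, because $k_i$ does not depend on $P_i$.

Let $D=1/\mathrm{OPT}(P)\ge1$. Removing an agent cannot lower the optimum, so $D_i\le D$. Conversely, give $i$ a fraction $1/(D_i+1)$ of every point, and scale an optimal allocation for the others by $D_i/(D_i+1)$. This shows that $D\le D_i+1$.

Hence every $k_i$ is either $\lceil D\rceil$ or $\lceil D\rceil+1$. Only two runs of Three Layers are used, each at half weight, so the outcome is a fractional allocation. Moreover $D\le k_i\le3D$. By Lemmata 4 and 5 the utility of $i$ is at least

$$\frac12\cdot\frac1{3e}\cdot\frac{n^{-1/3}}{2k_i}\ \ge\ \frac{\mathrm{OPT}(P)}{36e\,n^{1/3}}.\qquad∎$$

So far this section has used only that utilities are non-negative, linear and normalised. Proposition 6 therefore also holds for divisible items with additive utilities and free disposal, contrary to the conjecture of [ACF+15]. Uniformity is needed for the last step, which removes the coin.

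**Theorem 2.** *For piecewise uniform preferences with rational endpoints, with disposal allowed, there is a deterministic truthful mechanism with egalitarian ratio at most $490\,n^{1/3}$. Every truthful mechanism, deterministic or randomised, has egalitarian ratio at least $\lfloor n^{1/3}\rfloor/3$.*

*Proof.* Apply Theorem 1 to Mechanism 3, and note that $5\cdot36e<490$. The lower bound is Proposition 4. ∎

The improvement need not cost any agent more than a constant factor.

**Corollary 2.** *In the same model there is a deterministic truthful mechanism that always gives every agent both a tenth of their utility under the mechanism of [CLPP13] and at least $\mathrm{OPT}(P)/(980\,n^{1/3})$.*

*Proof.* Condition (1) is preserved by averaging. Apply Theorem 1 to the average of Mechanism 3 and the mechanism of [CLPP13]. ∎

# 7 Conclusion

For piecewise uniform preferences with rational endpoints, a coin is worth at most a constant factor to a truthful mechanism that may discard cake. As a consequence, the linear egalitarian ratio of Length Game is not the price of truthfulness, nor that of determinism. The best ratio is $\Theta(n^{1/3})$ with or without a coin.

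Several questions remain. The best constant in Theorem 1 lies between $1/5$ and $3/4$. Evacuation sorts agents by the denominators of their endpoints and may compare a very large number of offers. We do not know whether Theorem 1 holds for arbitrary real endpoints, or with a polynomial overhead in running time.

Our proof also does not extend to piecewise constant preferences, since it relies on the agent of highest level being indifferent among the parts of a cell that they value. Finally, we do not know whether a deterministic truthful mechanism that is non-wasteful, or envy free, can have a sublinear egalitarian ratio.

# Appendix A: Table of Mechanisms

All of the following are truthful on piecewise uniform preferences with rational endpoints.

| Mechanism | Kind | Guarantee | Introduced in |
|---|---|---|---|
| Mechanism of [CLPP13] | deterministic | egalitarian ratio exactly $n^2/(2n-1)$ | [CLPP13] |
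| Evacuation | deterministic | a fifth of each utility under a given truthful fractional mechanism | Section 5.3 |
| Three Layers | fractional | every utility at least $n^{-1/3}/(6ek)$, if $\mathrm{OPT}\ge1/k$ | Section 6.1 |
| Mechanism 3 | fractional | egalitarian ratio at most $36e\,n^{1/3}$ | Section 6.2 |
| Evacuation applied to Mechanism 3 | deterministic | egalitarian ratio at most $490\,n^{1/3}$ | Section 6.2 |

# Bibliography

[ACF+15] H. Aziz, J. Chen, A. Filos-Ratsikas, S. Mackenzie and N. Mattei. Egalitarianism of random assignment mechanisms. arXiv:1507.06827, 2015.

[ACGH20] R. Abebe, R. Cole, V. Gkatzelis and J. D. Hartline. A truthful cardinal mechanism for one-sided matching. *SODA*, 2020.

[AD10] Y. Aumann and Y. Dombb. The efficiency of fair division with connected pieces. *WINE*, 2010.

[AFG+05] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica and M. Sudan. Derandomization of auctions. *STOC*, 2005.

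[AY14] H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. *WINE*, 2014. arXiv:1307.2908.

[BST23] X. Bu, J. Song and B. Tao. On existence of truthful fair cake cutting mechanisms. *Artificial Intelligence* 319, 2023. arXiv:2104.07387.

[CGG13] R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. *EC*, 2013. arXiv:1212.1522.

[CLPP13] Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior* 77, 2013. Preliminary version in *AAAI*, 2010.

[CZ52] A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica* 88, 1952.

[Ian12] E. Ianovski. Cake cutting mechanisms. arXiv:1203.0100, 2012.

[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

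[MN12] A. Maya and N. Nisan. Incentive compatible two player cake cutting. *WINE*, 2012. arXiv:1210.0155.

[MT10] E. Mossel and O. Tamuz. Truthful fair division. *SAGT*, 2010.
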